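# Higher-Order Propensities and the Dose-Response Curves That One Hidden Confounder Can Produce

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity analyses for continuous treatments usually bound one dose at a time, although the conclusions of interest compare doses. The infinitesimal marginal sensitivity model (δMSM) limits what a single potential outcome reveals about the assigned dose. Its authors proposed studying propensities that condition on $k$ potential outcomes at once. We determine how much these models identify. For continuous outcomes, every additional order strictly shrinks the identified set of dose responses, so no finite order captures the assumption of one hidden confounder. The order-$k$ set nevertheless approaches the single-confounder set, uniformly in the dose, at rate $k^{-2}$. For counterfactuals conditioned on the assigned dose, the rate is $k^{-1}$. Both rates are exact up to logarithms for every observed distribution with overlap and atomless outcomes. The upper bounds need no regularity of the outcomes at all. We also give a polynomial-size linear program that approximates the sharp single-confounder bounds on any contrast of finitely many doses.

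## 1 INTRODUCTION

Claims about a continuous exposure are claims about a curve. To say that a response is J-shaped is to compare a moderate dose with a low one and a high one. A critic who blames the shape on hidden confounding must therefore offer one confounder that distorts all three doses in the required way. Pointwise ignorance intervals ask less of the critic, who may choose a new confounder at each dose.

Marmarelis et al. [2022] introduced the δMSM, which constrains the *complete propensity* $p(\tau\mid y_t,x)$ of assigned dose $\tau$ given one potential outcome. They closed by suggesting the study of higher orders, such as $p(\tau\mid y_{t_1},y_{t_2},x)$, expecting these to matter only for joint laws of potential outcomes. We show that every order already matters for the family of univariate laws. We then find how many orders are needed to reach the single-confounder model.

### 1.1 RELATED WORKS.

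For binary treatments under the model of Tan [2006], Dorn and Guo [2023] showed that one confounder attains the extreme bounds of both arms together. Tan [2023] found that two longitudinal sensitivity models, one more restrictive than the other, give the same sharp bound on a counterfactual mean.

For continuous treatments, Jesson et al. [2022] bounded the propensity ratio itself, and Frauen et al. [2023] gave sharp pointwise bounds for such models. The δMSM [Marmarelis et al., 2022, 2023] bounds the logarithmic derivative of that ratio. Dalal and Tchetgen Tchetgen [2025] and Zhang [2025] place this kind of constraint on a latent confounder, which is our order $\infty$. They optimize separately at each dose or pair of doses, and Zhang [2025, Remark 3] notes the difficulty of constructing one confounder that respects all pairs. Zhang [2026] obtains sharp contrasts under a different assumption, smoothness of counterfactual means. We know of no earlier comparison of the finite orders.

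The orders resemble the hierarchy of Sherali and Adams [1990]. The standard local-to-global tools, correlation rounding [Barak et al., 2011] and the dense model theorem [Reingold et al., 2008], have errors of order $k^{-1/2}$. Our faster rates use several known ideas:

- the comparison of experiments [Blackwell, 1953, Le Cam, 1964];
- dual prices for concave envelopes [Dworczak and Kolotilin, 2024];
- sensitivity sampling [Langberg and Schulman, 2010];
- repeated variance reduction [Johnson and Zhang, 2013].

Our constraint is also that of metric differential privacy [Chatzikokolakis et al., 2013], and the lower bounds are packing arguments in the spirit of Hardt and Talwar [2010].

### 1.2 CONTRIBUTIONS.

We define the δMSM of order $k$ (§1.4). Theorem 1 shows that the hierarchy is strict and finds its rate for dose responses. Theorem 2 finds the slower rate for counterfactuals (§2). Theorem 3 computes the limiting bounds (§3), and §4 shows the mechanism in a small example. The appendices contain all proofs.

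### 1.3 POTENTIAL OUTCOMES.

We work at a fixed covariate value $x$ and suppress it. The assigned dose $T\in[0,1]$ has law $\pi$, the *nominal propensity*. The observed law of the real outcome given $T=t$ is a Borel kernel $P_t$.

A *world* consists of a probability kernel $(Q_\tau)_{\tau\in[0,1]}$ on a measurable space $\Omega$, and jointly measurable potential outcomes $Y_t(\omega)$, such that $Y_t$ has law $P_t$ under $Q_t$. Here $Q_\tau$ describes the individuals assigned dose $\tau$. Write

$$\mu_{t|\tau}=Q_\tau(Y_t\in\cdot),\qquad \mu_t=\int\mu_{t|\tau}\,\pi(d\tau).$$

The laws $\mu_t$ form the *dose response*, and determine every curve $t\mapsto\mathbb E f(Y_t)$. The laws $\mu_{t|\tau}$ are the *counterfactuals*. They also determine effects on the treated and the values of policies that modify the assigned dose.

**On notation.** We write $\pi v=\int v\,d\pi$ and $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. The *profile* of an event $A\subseteq\Omega$ is the function $u_A(\tau)=Q_\tau(A)$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the violation factor $\Gamma$.

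### 1.4 TOWARDS HIGHER-ORDER SENSITIVITY.

Fix $\Gamma>1$ and put $L=\log\Gamma$. The order-$k$ version of the δMSM asks that

$$\left|\partial_\tau\log\frac{p(\tau\mid y_{t_1},\dots,y_{t_k})}{p(\tau)}\right|\le L\qquad\text{for all }t_1,\dots,t_k.\tag{1}$$

We read this as a Lipschitz condition. Requiring differentiability would not change our theorems (§A). Define the convex cone

$$\mathcal K=\{v:[0,1]\to[0,\infty)\ :\ v(\tau)\le\Gamma^{|\tau-\sigma|}v(\sigma)\text{ for all }\tau,\sigma\}.$$

By Bayes' rule, the ratio in (1) is the density of $(Y_{t_1},\dots,Y_{t_k})$ under $Q_\tau$ relative to its marginal law. Integrating it shows that events determined by these outcomes have profiles in $\mathcal K$. The converse follows by taking densities at rational $\tau$ and extending them continuously.

**Definition 1** (Order). A world has *order $k$* if $u_A\in\mathcal K$ for every event $A$ determined by at most $k$ potential outcomes. It has *order $\infty$* if $u_A\in\mathcal K$ for every event. The set of worlds of order $k$ is $\mathcal W_k$.

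Order 1 is the δMSM. Order $\infty$ says that one hidden confounder, namely $\omega$, accounts for all potential outcomes and obeys the same propensity bound. Outcome noise can be absorbed into $\omega$ without changing its propensity. Clearly $\mathcal W_1\supseteq\mathcal W_2\supseteq\dots\supseteq\mathcal W_\infty$.

## 2 THE FRAMEWORK

**Assumption 1** (Overlap). The law $\pi$ has a positive density on $[0,1]$.

**Assumption 2** (Continuous Outcomes). Every $P_t$ is atomless.

Assumption 1 holds throughout. Assumption 2 is used only for lower bounds. We do not impose the anchoring condition at $T=0$ that Marmarelis et al. [2022] add for their derivation.

### 2.1 COMPARING THE ORDERS.

At a single dose $t$, all orders identify the same set. One can take $Y_t$ itself as the confounder and leave the other doses unconfounded. To compare whole curves, define for $k<n\le\infty$

$$\operatorname{gap}(k,n)=\sup_{W\in\mathcal W_k}\ \inf_{W'\in\mathcal W_n}\ \sup_t\|\mu_t-\mu'_t\|,$$

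$$\operatorname{gap}^*(k,n)=\sup_{W\in\mathcal W_k}\ \inf_{W'\in\mathcal W_n}\ \sup_{t,\tau}\|\mu_{t|\tau}-\mu'_{t|\tau}\|.$$

These are Hausdorff distances between sharp identified sets. The two worlds have the same $\Gamma$, and both reproduce the observed distribution exactly.

**Theorem 1** (Dose Responses). *For every observed distribution and every $k\ge1$,*

$$\operatorname{gap}(k,\infty)\le \frac{C\log^8(2k)}{k^2}.$$

*Under Assumption 2, there is $c=c(\Gamma,\pi)>0$ such that for every $k\geq 1$,*

$$\operatorname{gap}(k,k+1)>0\qquad\text{and}\qquad\operatorname{gap}(k,\infty)\ge\operatorname{gap}(k,2k)\ge \frac{c}{k^2}.$$

*These lower bounds also hold for the mean curve of a binary outcome with $P_t(\{1\})=\Gamma^{t-1}/(2k)$.*

**Theorem 2** (Counterfactuals). *For every observed distribution and every $k\ge1$,*

$$\operatorname{gap}^*(k,\infty)\le\frac{C\log^2(2k)}{k}.$$

*Under Assumption 2, $\operatorname{gap}^*(k,\infty)\ge c(\Gamma,\pi)/(k\log 2k)$.*

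Suppose that a bound on a contrast of bounded outcomes holds with margin $\varepsilon$ against every single confounder. Theorem 1 says that it already follows from assumptions on about $\varepsilon^{-1/2}$ potential outcomes at a time, and that this many can be necessary.

### 2.2 THE SOURCE OF THE TWO RATES.

In a world of order $k$, the answers to $k$ adaptively chosen questions about potential outcomes form an admissible confounder. We ask these questions in rounds (§B). Each round estimates only the improvement still available over the current confounder. Its sampling error is therefore a fraction of that improvement plus a small additive term. This gives the rate $1/k$.

Dose responses gain a second factor of $1/k$ from the geometry of $\mathcal K$. The logarithmic derivatives of two nearly optimal profiles can be spliced into a third nearly optimal profile. If the first two differed by many oscillations, the splice would accumulate them into a large displacement. So profiles near the edge of the nearly optimal set cannot differ by many oscillations (§C).

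## 3 COMPUTING THE JOINT IGNORANCE INTERVALS

Let $D$ be a finite set of doses at which $P_t$ has finite support. Consider

$$\theta=\sum_{t\in D}w_t\,\mathbb E f_t(Y_t),\qquad w_t\ge0,\quad\sum_tw_t=1,\quad|f_t|\le1.$$

After scaling, this includes differences between doses and the second differences that measure curvature. Let $\bar\theta_k$ be the supremum of $\theta$ over $\mathcal W_k$. Lower bounds follow by negating $f_t$.

The limit $\bar\theta_\infty$ can be computed without climbing the hierarchy. We encode a confounder value as a path that records its propensity ratio and accumulated mass. A distribution of confounders is then a network flow.

**Algorithm 1.** Choose $N\geq1$ and put $\eta=(2L\Gamma+1)/N$. Split $[0,1]$ into $N$ equal cells with masses $\pi_j$, and let $j(t)$ be the cell of $t$.

1. Create nodes $(j,z,M)$ with integer entries $1\le j\le N$, $|z|\le N$ and $0\le M\le\Gamma N^2$. Put $M_j(z)=\lfloor N^2\pi_j\Gamma^{z/N}\rfloor$.
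2. Join a source to each $(1,z,M_1(z))$. Join $(j-1,z,M)$ to $(j,z',M+M_j(z'))$ when $|z'-z|\le1$. Join $(N,z,M)$ to a sink when $|M/N^2-1|\le\eta$.
3. For a unit flow, let $\rho_j(z)$ be the flow through the nodes $(j,z,\cdot)$. Maximize $\sum_{t,z,y}w_tf_t(y)q_t(z,y)$ over flows and numbers $q_t(z,y)\ge0$, subject to the following for all $j,t,z$:

$$\sum_yq_t(z,y)=\rho_{j(t)}(z),\qquad\Big|\sum_z\Gamma^{z/N}\rho_j(z)-1\Big|\le\eta,\qquad\sum_y\Big|\sum_z\Gamma^{z/N}q_t(z,y)-P_t(y)\Big|\le\eta.$$

For fixed $\Gamma$, this is a linear program with $O(N^4+N\sum_t|\operatorname{supp}P_t|)$ variables and constraints.

**Theorem 3** (Sharp Joint Bounds). *The value of Algorithm 1 lies in $[\bar\theta_\infty,\ \bar\theta_\infty+C/\sqrt N]$.*

The program is thus a valid bound at every resolution. By Theorem 1, it is also within $C/\sqrt N+C\log^8(2k)/k^2$ of $\bar\theta_k$.

## 4 A SYNTHETIC EXAMPLE

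Let the outcome be binary with observed risk $\Gamma^{t-1}/2$. For $t\le1/2$, the δMSM bounds the profile of $\{Y_t=1\}$ by

$$v_t(\tau)=\tfrac12\Gamma^{|\tau-t|+t-1}.$$

Both $v_t$ and $1-v_t$ lie in $\mathcal K$. So $\pi v_t$ is the sharp upper bound on $\mathbb EY_t$, and an order-1 world can attain it at two doses $0<s<t\le1/2$ together.

An order-2 world cannot. The profile of $\{Y_t=1\}$ would have logarithmic slope $-L$ on $(s,t)$. If it is a sum of two members of $\mathcal K$, each nonzero summand must have that slope too. The profile of $\{Y_s=1\}$ similarly forces slope $+L$ there. Hence $\{Y_s=Y_t=1\}$ is null, and $\{Y_s=Y_t=0\}$ has profile $1-v_s-v_t$. This function vanishes at $\tau=1$ without vanishing identically, so it is not in $\mathcal K$.

## 5 DISCUSSION

Sensitivity models are stated sometimes through potential outcomes and sometimes through a latent confounder. For the δMSM, the two formulations agree at each dose but can disagree about contrasts. No finite order repairs the disagreement.

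**Practical implications.** A flat curve inside a pointwise band does not by itself show that a confounder of the stated strength can explain away an effect. That question concerns the joint identified set. Our results are at the population level and do not include sampling uncertainty.

**Future work.** We have determined the exponents but not the logarithmic factors. The splicing argument uses a scalar dose and does not preserve an anchoring condition. The rates for vector treatments and anchored models remain open.

## 6 CONCLUSION

Higher-order complete propensities form a strict hierarchy between the δMSM and a single hidden confounder. Up to logarithms, it converges at rate $k^{-2}$ for dose responses and $k^{-1}$ for counterfactuals. Its limiting bounds on contrasts can be approximated by one linear program of polynomial size.

## A REDUCTION TO FINITELY MANY DOSES

The cone $\mathcal K$ consists of the Lipschitz functions with $|v'|\le Lv$ almost everywhere. Let $\mathcal K_1=\{v\in\mathcal K:\pi v=1\}$. Its members take values in $[1/\Gamma,\Gamma]$ and are $L\Gamma$-Lipschitz, so $\mathcal K_1$ is compact in $C[0,1]$.

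A *finite confounder* consists of finitely many $u_z\in\mathcal K$ with $\sum_zu_z=1$, together with outcome kernels $\kappa_t(\cdot\mid z)$. Drawing $z$ with probability $u_z(\tau)$, and generating outcomes with independent noise, gives a structure of order $\infty$. It may fail to match $P_t$.

**Lemma 4** (Repair). *Suppose that a structure satisfies the definition of a world of order $k\le\infty$, except that only $\|\mu_{t|t}-P_t\|\le\varepsilon$ holds for each $t$. Then a world of the same order has all its counterfactuals within $\Gamma\varepsilon$ of that structure's.*

*Proof.* Using independent noise, keep $Y_t=y$ with probability $\min\{1,(dP_t/d\mu_{t|t})(y)\}$. Otherwise redraw it from the normalized measure $(P_t-\mu_{t|t})_+$. This maximal coupling restores $P_t$ and preserves the order. The redraw event has a profile in $\mathcal K$ that is at most $\varepsilon$ at $t$, and hence at most $\Gamma\varepsilon$ everywhere. ∎

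Replacing $Q_\tau$ by $\delta^{-1}\int_0^\delta Q_{\min(\tau+s,1)}\,ds$ preserves the order and makes the propensity ratios continuously differentiable. It moves each law by at most $\Gamma^\delta-1$. By Lemma 4, differentiable worlds are therefore dense at every order, as claimed in §1.4.

**Lemma 5** (Compactness). *Fix $W\in\mathcal W_k$. Suppose that for every finite dose set $D$ and every finite quantization of the outcomes, some finite confounder matches the quantized $P_t$ and is within $\varepsilon$ of the quantized $\mu_t$ for all $t\in D$. Then some $W'\in\mathcal W_\infty$ has $\sup_t\|\mu_t-\mu_t'\|\le\varepsilon$. The same holds for counterfactuals, uniformly in $\tau$.*

*Proof.* Consider probability measures $\rho$ on $\mathcal K_1$ and $q_t$ on $\mathcal K_1\times\mathbb R$ such that:

1. $\int v\,\rho(dv)=1$ as a function, and $q_t$ has first marginal $\rho$;
2. $\int v(t)\,q_t(dv,\cdot)=P_t$;
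3. $\|q_t(\mathcal K_1,\cdot)-\mu_t\|\le\varepsilon$, or in the counterfactual case, $\|\int v(\tau)q_t(dv,\cdot)-\mu_{t|\tau}\|\le\varepsilon$ for all $\tau$.

These conditions are weakly closed, since total variation is jointly lower semicontinuous. Condition 2 bounds the outcome marginal by $\Gamma P_t$, which gives tightness. Hence the set $R_t$ of measures $\rho$ admitting such a $q_t$ is compact.

Fix a finite $D$. Quantize using the dyadic intervals of length $2^{-j}$ in $[-j,j]$ and the two tails. Represent the resulting finite confounder by putting mass $\pi u_z$ at $u_z/\pi u_z$ for each nonzero $u_z$. Replace each quantized outcome by a draw from $P_t$ conditioned on its cell. Cells that are $P_t$-null are null at every assigned dose.

Conditions 1 and 2 now hold. Condition 3 holds with target laws that converge weakly to those of $W$ as $j\to\infty$. A subsequential limit shows that $\bigcap_{t\in D}R_t\neq\emptyset$. By compactness, some $\rho$ lies in every $R_t$.

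For this $\rho$, the pairs $(t,q_t)$ satisfying conditions 1–3 form a Borel set, because countably many continuous test functions and rational $\tau$ suffice to check them. Its sections are nonempty and compact. Such a set has a Borel selector [Kechris, 1995, Theorem 18.18]. Disintegrate the selected $q_t$ measurably in $(t,v)$. Take $\Omega=\mathcal K_1\times(0,1)$ and $Q_\tau=v(\tau)\rho(dv)\,ds$, and let $Y_t(v,s)$ be the $s$-quantile of $q_t(\cdot\mid v)$. This is the required world. ∎

## B THE UPPER BOUNDS IN THEOREMS 1 AND 2

By Lemma 5, we may fix a finite dose set $D$, finite outcome alphabets and a world of order $k$. Let $c_{t,y}$ be the profile of $\{Y_t=y\}$. Measure such arrays by the seminorm $\max_t\sum_y|c_{t,y}|_t$, where

$$|v|_t=\begin{cases}\max\{|\pi v|,|v(t)|\}&\text{for dose responses,}\\ \|v\|_\infty&\text{for counterfactuals.}\end{cases}$$

The arrays $\sum_z\kappa_t(y\mid z)u_z$ of finite confounders form a convex set $\mathcal F$. By Lemma 4, it suffices to bound the distance from $c$ to $\mathcal F$.

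**Duality.** By the Hahn–Banach theorem, this distance is the supremum of $\Lambda(c)-\sup_{\mathcal F}\Lambda$ over functionals

$$\Lambda(c)=\sum_tw_t\sum_y\ell_{t,y}(c_{t,y}).$$

Here $w$ is a probability vector, and each $\ell_{t,y}$ is linear with $|\ell_{t,y}(v)|\le|v|_t$. For dose responses, this means $\ell_{t,y}(v)=\alpha_{t,y}\pi v+\beta_{t,y}v(t)$ with $|\alpha_{t,y}|+|\beta_{t,y}|\le1$. Fix $\Lambda$, discard doses with $w_t=0$, and put

$$\Phi(v)=\sum_tw_t\max_y\ell_{t,y}(v),\qquad \bar\Phi(v)=\sup\Big\{\sum_z\Phi(u_z):u_z\in\mathcal K,\ \sum_zu_z=v\Big\},$$

where the sums over $z$ are finite. Then $\sup_{\mathcal F}\Lambda=\bar\Phi(1)$.

The function $\bar\Phi$ is concave and positively homogeneous on $\mathcal K$, with $|\bar\Phi(v)|\le\Gamma\,\pi v$. The constant $1$ is an algebraic interior point of $\mathcal K$ in the space of Lipschitz functions. So $\bar\Phi$ has a linear supergradient $\lambda$ at $1$, and homogeneity gives

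$$\lambda(1)=\bar\Phi(1),\qquad\lambda\ge\Phi\ \text{ on }\mathcal K.$$

We must bound $V=\Lambda(c)-\lambda(1)$. The following lemma is proved in §C.

**Lemma 6** (Sparsification). *Fix outcomes $\bar y_t$, and set*

$$g_t(v)=\max_y\ell_{t,y}(v)-\ell_{t,\bar y_t}(v),\qquad G=\sum_tw_tg_t.$$

*Let $S$ be a linear functional with $S\ge G$ on $\mathcal K$. For every $m\ge2$, there are random weights $\hat w\ge0$ with at most $m$ nonzero entries and $\mathbb E\hat w=w$, such that*

$$\xi=\sup_{v\in\mathcal K_1}\Big[\sum_t\hat w_tg_t(v)-G(v)-\tfrac18S(v)\Big]$$

*satisfies $\mathbb E\xi\le\varepsilon(m)$. Here $\varepsilon(m)=Cm^{-2}\log^8m$ for dose responses, and $\varepsilon(m)=Cm^{-1}\log^2m$ for counterfactuals.*

**One round.** For an event $A$ that fixes at most $k$ outcomes, define its deficit $a(A)=\lambda(u_A)-\Phi(u_A)\ge0$. If $A$ fixes fewer than $k$ outcomes, also define

$$V(A)=\sum_tw_t\sum_y\ell_{t,y}(u_{A\cap\{Y_t=y\}})-\lambda(u_A).$$

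This quantity is additive in $A$, and $V(\Omega)=V$.

Suppose that $A$ fixes at most $k-m$ outcomes. Choose $\bar y_t$ to maximize $\ell_{t,y}(u_A)$, and let $S=\lambda-\sum_tw_t\ell_{t,\bar y_t}$. Then $S-G=\lambda-\Phi\ge0$ and $S(u_A)=a(A)$. The numbers

$$b_t=\sum_y\ell_{t,y}(u_{A\cap\{Y_t=y\}})-\ell_{t,\bar y_t}(u_A)$$

satisfy $\sum_tw_tb_t=V(A)+a(A)$. By Lemma 6, some realization of $\hat w$ has

$$\sum_t\hat w_tb_t-\xi\,\pi u_A\ \ge\ V(A)+a(A)-\varepsilon(m)\,\pi u_A.\tag{2}$$

Split $A$ into cells $A'$ according to the outcomes on the support of this $\hat w$. Each cell fixes at most $k$ outcomes, so $u_{A'}\in\mathcal K$. For $t$ in the support, $Y_t$ is constant on each cell, and therefore $b_t\le\sum_{A'}g_t(u_{A'})$. By homogeneity and the linearity of $S$,

$$\sum_t\hat w_tb_t-\xi\,\pi u_A\le\sum_{A'}\Big[G(u_{A'})+\tfrac18S(u_{A'})\Big]=\tfrac98a(A)-\sum_{A'}a(A').$$

Combining this with (2) gives

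$$V(A)+\sum_{A'}a(A')\le\tfrac18a(A)+\varepsilon(m)\,\pi u_A.\tag{3}$$

**Iteration.** The upper bounds are trivial for $k=1$. For $k\ge2$, let $R$ be the largest integer with $2^{R+1}-2\le k$, so that $2^R>k/4$. Start from the partition $\{\Omega\}$. In round $j=1,\dots,R$, split every cell as above with $m=2^j$.

Let $a_j$ be the total deficit after round $j$. Then $a_0\le\Gamma+1$, and summing (3) gives $V+a_j\le a_{j-1}/8+\varepsilon(2^j)$. If $V\ge0$, it follows that

$$V\le8^{-R}a_0+\sum_{j=1}^R8^{j-R}\varepsilon(2^j).$$

This is at most $CR^84^{-R}$ for dose responses and $CR^22^{-R}$ for counterfactuals. ∎

## C DETAILS ON LEMMA 6

### C.1 A RELATIVE DEVIATION BOUND.

**Lemma 7.** *Let $p$ be a probability measure on a finite set, and $p_m$ the empirical measure of $m\ge2$ independent draws. Let $\mathcal G$ be a class of functions with values in $[0,B]$ and $pf\le r$. Suppose that for each $\gamma\in[1/(2m),1]$, the class contains a uniform $\gamma B$-net of size at most $e^{H/\gamma}$, where $H\ge1$. There is an absolute constant $C_0$ such that, if $r\ge C_0HB\log^2m/m$, then*

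$$\sup_{f\in\mathcal G}(p_m-p)f\le r/16$$

*with probability at least $1-m^{-3}$.*

*Proof.* Let $J=\lceil\log_2m\rceil$. Approximate $f$ by $f_j$ in the $2^{-j}B$-net for $0\le j\le J$, and put $f_{-1}=0$. There are at most $\exp(2^{j+1}H)$ increments $d=f_j-f_{j-1}$. Each has $\|d\|_\infty\le3\cdot2^{-j}B$ and $p|d|\le2r$, so $pd^2\le6\cdot2^{-j}Br$.

Bernstein's inequality [Boucheron et al., 2013, Theorem 2.10] gives

$$(p_m-p)d\le\sqrt{2x\,pd^2/m}+x\|d\|_\infty/m$$

except with probability $e^{-x}$. Take $x=2^{j+1}H+4\log m$. The total failure probability is at most $(J+1)m^{-4}\le m^{-3}$. Summing over $j$ and adding the remainder $2B/m$ bounds the supremum by an absolute constant times

$$\log m\,\big(\sqrt{HBr/m}+HB/m\big).$$

This is at most $r/16$ when $C_0$ is large. ∎

### C.2 SAMPLING, AND THE COUNTERFACTUAL CASE.

On $\mathcal K_1$ we have $0\le g_t\le2\Gamma$. We will draw $m$ doses from a distribution with $p_t\ge w_t/2$, and add $w_t/(mp_t)$ to $\hat w_t$ for each draw of $t$. Then $\mathbb E\hat w=w$, and $\hat G=\sum_t\hat w_tg_t\le4\Gamma$ on $\mathcal K_1$.

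Let $r_0\ge m^{-2}$ be a sufficiently large multiple of the claimed rate. We may assume $r_0\le1$, since always $\xi\le4\Gamma$. Put $r_i=2^ir_0$, stopping at the first value that is at least $32\Gamma$. Define the caps

$$\mathcal V_r=\{v\in\mathcal K_1:S(v)\le r\},$$

and ignore empty ones.

It suffices to verify Lemma 7 for each class $\{t\mapsto w_tg_t(v)/p_t:v\in\mathcal V_{r_i}\}$, whose means are $G(v)\le r_i$. To see this, note that there are at most $C\log m$ caps. With probability $1-Cm^{-2}$, we then have $\hat G-G\le r_i/16$ on every cap. This is at most $S/8$ on $\mathcal V_{r_i}\setminus\mathcal V_{r_{i-1}}$. Outside the last cap, $\hat G\le4\Gamma\le S/8$. Hence $\xi\le r_0/16$ on this event, and $\mathbb E\xi\le Cr_0$.

For counterfactuals, take $p=w$ and $B=2\Gamma$. A uniformly bounded, uniformly Lipschitz class on $[0,1]$ has uniform $\gamma$-nets of size $e^{C/\gamma}$ [Kolmogorov and Tikhomirov, 1959]. Each $g_t$ is 2-Lipschitz in $v$, so we may take $H=C$. Thus $r_0=C\log^2m/m$ suffices.

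### C.3 THE DOSE-RESPONSE CASE.

On $\mathcal K_1$ we now have $g_t(v)=\phi_t(v(t))$, where $\phi_t$ is nonnegative, convex and 2-Lipschitz. Fix a nonempty cap with $m^{-2}\le r\le64\Gamma$. Let $v^+$ and $v^-$ be the pointwise supremum and infimum of the larger cap $\mathcal V_{2\Gamma^2r}$. Both are $L\Gamma$-Lipschitz. Define

$$e_r(t)=\sqrt r+\phi_t(v^+(t))+\phi_t(v^-(t)).$$

By convexity, $0\le\phi_t\le e_r(t)$ on $[v^-(t),v^+(t)]$.

**Step 1: the envelope is small.** Split $[0,1]$ into $n=\lceil r^{-1/2}\rceil$ equal intervals. For each interval $I$, choose $v\in\mathcal V_{2\Gamma^2r}$ within $1/n$ of $v^+$ at one point of $I$. It is then within $C/n$ of $v^+$ throughout $I$. Since $G(v)\le S(v)$,

$$\sum_{t\in I}w_t\phi_t(v^+(t))\le2\Gamma^2r+Cw(I)/n.$$

The same holds for $v^-$. Summing over the intervals gives

$$\sum_tw_te_r(t)\le C\sqrt r.\tag{4}$$

**Step 2: splicing.** Let $v,\tilde v\in\mathcal V_r$ have logarithmic derivatives $s,\tilde s$. Suppose that $u\in\mathcal K_1$ has logarithmic derivative $s_u\in\{s,\tilde s\}$ almost everywhere. Since $u\le\Gamma^2\min(v,\tilde v)$, the function $f=\Gamma^2(v+\tilde v)-u$ satisfies

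$$Lf\pm f'=\Gamma^2(L\pm s)v+\Gamma^2(L\pm\tilde s)\tilde v-(L\pm s_u)u\ge0.$$

So $f\in\mathcal K$ and $S(f)\ge0$. This shows that $u\in\mathcal V_{2\Gamma^2r}$.

Let $t_0$ be the median of $\pi$. We claim that for every $t$ and either choice of sign,

$$\Big|\int_{t_0}^t|s-\tilde s|\,d\tau\Big|\le C\big(|v^\pm(t)-v(t)|+|v^\pm(t)-\tilde v(t)|\big).\tag{5}$$

By reflection, assume $t\ge t_0$. Take $s_u=\max(s,\tilde s)$ on $[t_0,t]$ and $s_u=s$ elsewhere, and put $\delta=\int_{t_0}^t(\tilde s-s)_+\le2L$. Then $u(\tau)/u(t)\le v(\tau)/v(t)$ for all $\tau$, with an extra factor $e^{-\delta}$ when $\tau\le t_0$. Integrating against $\pi$ gives

$$\frac{v(t)}{u(t)}\le1-\frac{1-e^{-\delta}}{2\Gamma}.$$

Hence $c\delta\le u(t)-v(t)\le v^+(t)-v(t)$. Exchange $v$ and $\tilde v$ and add, to obtain (5) for $v^+$.

For $v^-$, use $\min(s,\tilde s)$ on $[t_0,t]$ and $\delta=\int_{t_0}^t(s-\tilde s)_+$. The same integration gives $v(t)/u(t)\ge1+\delta/(2\Gamma)$, so $c\delta\le v(t)-v^-(t)$. Exchanging and adding completes (5).

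**Step 3: the entropy is small relative to the envelope.** Fix $\gamma\in[1/(2m),1]$, and put $d_v=\min(v^+-v,\ v-v^-)$. We partition $\mathcal V_r$ into at most $\exp(C\gamma^{-1}\log^2m)$ classes, so that any $v,\tilde v$ in one class satisfy

$$|v(t)-\tilde v(t)|\le\tfrac\gamma2\max\{d_v(t),1/m\}\qquad\text{for all }t.\tag{6}$$

Take a grid containing $0,t_0,1$, with mesh at most $1/(32L\Gamma m^2)$ and at most $Cm^2$ points. Use levels $h=1/m,2/m,4/m,\dots$, up to the first that is at least $\Gamma$. For each level, each sign and each side of $t_0$, record the grid point farthest from $t_0$ at which $|v^\pm-v|\le h$, if there is one. There are at most $\exp(C\log^2m)$ lists of records. For each list that occurs, choose a representative $v^\circ$.

Consider a record $t^*$ at level $h$. The function $f=\log(v/v^\circ)$ has $|f(t^*)|\le\Gamma h$. By (5), its variation between $t_0$ and $t^*$ is at most $Ch$.

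Track $f$ along those grid points by a walk that starts at zero and has step $\zeta=\gamma h/(16\Gamma)$. At each point, the walk steps toward $f$ until it is within $\zeta$. Each step reduces the distance by $\zeta$, so the number of steps is at most $(|f(t_0)|+Ch)/\zeta\le C/\gamma$. A step is specified by its grid point and direction. There are thus at most $\exp(C\gamma^{-1}\log m)$ walks for each record.

Classify $v$ by its records and walks. This gives the stated number of classes. At a grid point $t$, take the least level $h\ge d_v(t)$ and a sign attaining $d_v(t)$. Then $t$ lies between $t_0$ and the corresponding record. So any $\tilde v$ in the class of $v$ satisfies

$$|v(t)-\tilde v(t)|\le2\Gamma\zeta\le\tfrac\gamma4\max\{d_v(t),1/m\}.$$

Both $v-\tilde v$ and $d_v$ are $2L\Gamma$-Lipschitz, so the choice of mesh extends this to (6).

Inequality (6) implies

$$|g_t(v)-g_t(\tilde v)|\le\gamma\,e_r(t).\tag{7}$$

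If $d_v(t)\ge1/m$, both arguments of $\phi_t$ are at least $d_v(t)/2$ from the ends of $[v^-(t),v^+(t)]$. Convexity bounds the slope between them by $2e_r(t)/d_v(t)$ in absolute value, which gives (7). Otherwise, the Lipschitz bound on $\phi_t$ gives a difference of at most $\gamma/m\le\gamma\sqrt r$.

**Step 4: the sampling distribution.** With $i$ ranging over the nonempty caps, put

$$\Sigma=\sum_tw_t\sum_i\frac{e_{r_i}(t)}{r_i},\qquad p_t=\frac{w_t}2\Big(1+\frac1\Sigma\sum_i\frac{e_{r_i}(t)}{r_i}\Big).$$

If all caps are empty, take $p=w$. By (4), $\Sigma\le Cr_0^{-1/2}$. Also $w_te_{r_i}(t)/p_t\le2\Sigma r_i$.

By (7), the class for cap $i$ therefore satisfies the net hypothesis of Lemma 7 with $B=2\Sigma r_i$ and $H=C\log^2m$. The remaining hypothesis becomes $m\ge C\Sigma\log^4m$. It holds when $r_0$ is a large multiple of $m^{-2}\log^8m$. This proves Lemma 6. ∎

## D THE LOWER BOUNDS IN THEOREMS 1 AND 2

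Let $k<n\le2k$ and $t_i=\frac13+\frac i{6n}$ for $1\le i\le n$. We will choose $v_1,\dots,v_n\in\mathcal K$ such that

$$0<v_i\le\frac1{2k},\qquad v_i(\tau)=\frac{\Gamma^{\tau-1}}{2k}\quad\text{for }\tau\ge\tfrac12.\tag{8}$$

**A world of order $k$.** By Assumption 2, there are lower tails $A_i$ with $P_{t_i}(A_i)=v_i(t_i)$. Draw a label $Z\in\{0,\dots,n\}$ with $Q_\tau(Z=i)=v_i(\tau)$ for $i\geq1$. Using independent noise, draw $Y_{t_i}$ from $P_{t_i}(\cdot\mid A_i)$ if $Z=i$, and from $P_{t_i}(\cdot\mid A_i^c)$ otherwise. Leave all other doses unconfounded. This reproduces every $P_t$.

Any $k$ outcomes involve a set $J$ of at most $k$ labels. The profiles of their events are nonnegative combinations of the $v_i$ for $i\in J$ and of $1-\sum_Jv_i$. The last function lies in $\mathcal K$, because

$$\Big|\sum_Jv_i'\Big|\le L\sum_Jv_i\le L\Big(1-\sum_Jv_i\Big).$$

So this world has order $k$.

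**A packing inequality.** Put $\alpha=n/(2k)>1/2$ and

$$\Delta=\inf_{u\in\mathcal K,\ u\le1}\int_{1/2}^1|1-\alpha\Gamma^{\tau-1}-u(\tau)|\,\pi(d\tau).$$

The function $1-\alpha\Gamma^{\tau-1}$ violates $|u'|\le Lu$ near $\tau=1$. Compactness and Assumption 1 give $\Delta>0$. This number depends only on $\alpha$, $\Gamma$ and $\pi$.

Suppose that linear functionals $\nu_i$ are nonnegative on $\mathcal K$ and satisfy $\nu_i(u)+\nu_j(u)\ge\delta\,\pi u$ there whenever $i\ne j$. In any world of order $n$, let $c_i$ be the profile of $\{Y_{t_i}\in A_i\}$. We claim that

$$\Delta\le\sum_i\pi|c_i-v_i|+\frac2\delta\sum_i\nu_i(c_i).\tag{9}$$

For $z\subseteq\{1,\dots,n\}$, let $u_z\in\mathcal K$ be the profile of the event that $Y_{t_i}\in A_i$ exactly for $i\in z$. Then

$$u_\emptyset-\Big(1-\sum_ic_i\Big)=\sum_{|z|\ge2}(|z|-1)u_z.$$

Averaging the assumption over pairs in $z$ gives

$$\sum_i\nu_i(c_i)=\sum_z\sum_{i\in z}\nu_i(u_z)\ge\frac\delta2\sum_{|z|\ge2}|z|\,\pi u_z.$$

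Taking $u=u_\emptyset$ in the definition of $\Delta$, and using (8) and the triangle inequality, proves (9).

**Dose responses.** Choose

$$v_i(\tau)=\frac{\Gamma^{|\tau-t_i|+t_i-1}}{2k},\qquad\nu_i(u)=\int\big[\Gamma^{|\tau-t_i|}u(t_i)-u(\tau)\big]\pi(d\tau).$$

Condition (8) holds, and the integrands are nonnegative for $u\in\mathcal K$. Let $d=t_j-t_i>0$. On $[1/2,1]$, the integrand of $\nu_i$ is at least $\Gamma^du(t_i)-u(t_j)\geq0$. On $[0,1/3]$, that of $\nu_j$ is at least $\Gamma^du(t_j)-u(t_i)\geq0$. If $\beta$ is the smaller $\pi$-mass of these two intervals, then

$$\nu_i(u)+\nu_j(u)\ge\beta(\Gamma^d-1)\big(u(t_i)+u(t_j)\big)\ge\frac{\beta L}{3\Gamma n}\,\pi u.$$

Matching the observed law forces $c_i(t_i)=v_i(t_i)$. Hence $c_i\le v_i$ and $\nu_i(c_i)=\pi|c_i-v_i|=\pi v_i-\pi c_i$. Inequality (9) gives

$$\frac1n\sum_i(\pi v_i-\pi c_i)\ge\frac{c(\Gamma,\pi)\,\Delta}{n^2}.$$

The left side is the difference between the two worlds in the estimand $n^{-1}\sum_i\mu_{t_i}(A_i)$. Taking $n=k+1$ proves strictness. Taking $n=2k$ makes $\Delta$ independent of $k$ and proves the rate. For the binary outcome in Theorem 1, the same argument applies with $A_i=\{1\}$.

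**Counterfactuals.** Let $n=2k$. Choose $n$ sign vectors of length $N=\lceil17\log n\rceil$ at pairwise Hamming distance at least $N/4$. Random vectors work with positive probability, by Hoeffding's inequality and $n^2e^{-N/8}<1$. Regard them as step functions $\sigma_i$ on $N$ equal cells of $[0,1/2]$.

Define $v_i$ by (8) on $[1/2,1]$, and extend it continuously with $v_i'=L\sigma_iv_i$ on $[0,1/2]$. Then $v_i\le1/(2k)$. Put

$$\nu_i(u)=\int_0^{1/2}(Lu-\sigma_iu')\,d\tau.$$

These functionals are nonnegative on $\mathcal K$, and $\nu_i(v_i)=0$. Any two sign functions disagree on a set of length at least $1/8$, so we may take $\delta=L/(4\Gamma)$. Integrating cell by cell gives $|\nu_i(f)|\le(L+2N)\|f\|_\infty$. Thus (9) yields

$$\Delta\le CnN\max_i\|c_i-v_i\|_\infty,$$

which is the lower bound of Theorem 2. ∎

**On null sets.** These lower bounds survive if suprema over $t$ are replaced by essential suprema. Use label $i$ on a whole interval of length $\eta$ around $t_i$, with lower tails of $P_t$-mass $v_i(t)$. The world still has order $k$. Apply (9) at one nonexceptional dose in each interval. The counterfactual argument is unchanged. For dose responses, $c_i\le\Gamma^{2\eta}v_i$, which adds an error that vanishes as $\eta\to0$.

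## E CORRECTNESS OF ALGORITHM 1

**The program is an upper bound.** Partition a world of order $\infty$ according to its outcomes on $D$. Each nonnull cell $A$ has weight $\pi u_A$ and normalized profile $v=u_A/\pi u_A\in\mathcal K_1$. Put $z_j=\lfloor N\log v(j/N)/L\rfloor$. Then $|z_j|\le N$ and $|z_j-z_{j-1}|\le1$.

The step function $\Gamma^{z_j/N}$ is within $2L\Gamma/N$ of $v$. The rounded counter $M/N^2$ is within $1/N$ of its $\pi$-integral. So this path reaches the sink. Send flow $\pi u_A$ along it, and assign that mass to the outcomes fixed by $A$. All constraints hold, and the objective equals $\theta$.

**The program is nearly attained.** Decompose a feasible flow into paths $\omega$ with weights $\rho_\omega$. Let $v_\omega\in\mathcal K$ interpolate the values $\Gamma^{z_j/N}$ log-linearly at the points $j/N$, and be constant on the first cell. The constraints imply

$$\pi v_\omega=1+O(1/N),\qquad\Big\|\sum_\omega\rho_\omega v_\omega-1\Big\|_\infty=O(1/N).$$

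Put $\delta=N^{-1/2}$ and $\tilde v_\omega(\tau)=\delta^{-1}\int_0^\delta v_\omega(\min(\tau+s,1))\,ds$. Then $\tilde v_\omega\in\mathcal K$ and $\|\tilde v_\omega-v_\omega\|_\infty=O(\delta)$.

Let $b=\sum_\omega\rho_\omega\tilde v_\omega$. Its derivative is $\delta^{-1}$ times a difference of two values of $\sum_\omega\rho_\omega v_\omega$. Hence $|b-1|$ and $|b'|$ are both at most $C_1\delta$, for some $C_1=C_1(\Gamma)$. With $C_2=C_1(1+1/L)$, the functions

$$u_\omega=\frac{\rho_\omega\tilde v_\omega}{1+C_2\delta},\qquad u_0=\frac{1+C_2\delta-b}{1+C_2\delta}$$

lie in $\mathcal K$ and sum to one. Moreover, $u_0=O(\delta)$.

Give a path at level $z$ in cell $j(t)$ the outcome law $q_t(z,\cdot)/\rho_{j(t)}(z)$. Give the extra state the law $P_t$, and leave doses outside $D$ unconfounded. This finite confounder matches each $P_t$ within $O(\delta)$, and its value of $\theta$ is within $O(\delta)$ of the objective. Lemma 4 turns it into a world of order $\infty$ at a further cost of $O(\delta)$. This proves Theorem 3. ∎
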